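# How Many Students Can an Extra Seat Benefit? Capacity Planning under Lottery Priorities

Claude

*Autonomous unpublished manuscript*

**Abstract.** An extra school seat can benefit several students through a chain of improvements. We determine how large this effect can be in the student-optimal stable matching when priorities are lotteries. Capacities and preferences are arbitrary, except that each of the $n$ students lists at most $L\ge2$ schools. If schools draw independent lotteries, the worst-case expected number of students who benefit from $B\le n$ seats is $\Theta\big(n(B/n)^{2^{1-L}}\big)$, with absolute constants. The upper bound holds even if the seats are placed after the lottery is seen, and the lower bound uses seats placed beforehand. Moreover, as $n/B\to\infty$, there is a sharp threshold at list length $\log_2\log_2(n/B)$. Below it, only a vanishing fraction of the students can benefit in any market. Above it, there are markets in which almost all of them do. If schools share a single lottery, then $B$ seats placed before the draw benefit only $O(L^5B\log^2n)$ students in expectation. Finally, for independent lotteries and fixed $L$, we show that capacities optimized on an independent sample of the market have vanishing expected loss in average rank as the number of students per school grows.

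## 1. Introduction

When a school district adds a seat to a popular school, the student who takes it usually frees a seat elsewhere. Another student takes that seat, and so on. Bobbio, Carvalho, Lodi, Rios and Torrico (2021) introduced the problem of placing a budget of extra seats so as to make the best use of these chains. In their study of 3,795 Pre-K applicants in Antofagasta, Chile, a seat benefits as many as five students when the budget is small, and about two when it reaches 200 seats.

How large can this multiplier be? With arbitrary priorities, one seat can benefit every student, even if each student lists two schools (Example 1). However, such an example needs priorities that are carefully aligned with preferences. In many school choice systems, including the Chilean one, priorities within coarse groups are set by lottery (Correa et al. 2022). Preferences, in contrast, are shaped by geography and reputation, and are far from uniformly random.

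In this paper, we therefore let the lotteries be the only source of randomness, and ask for the worst case over preferences, capacities and the number of schools. The answer depends strongly on the tie-breaking rule and on the length of the lists.

### 1.1. Contributions

Throughout, there are $n$ students with lists of length at most $L\ge 2$, and a budget of $B$ seats, where $1\le B\le n$.

*A tight bound for independent lotteries.* If each school draws its own lottery, the worst-case expected number of beneficiaries is $n(B/n)^{2^{1-L}}$ up to absolute constants (Theorem 1). For one seat and $L=2,3,4$, the orders are $n^{1/2}$, $n^{3/4}$ and $n^{7/8}$. The upper bound allows the planner to optimize after seeing the lottery, and it loses no logarithmic factor for this freedom.

*A sharp threshold.* As $n/B\to\infty$, the worst-case fraction of students who benefit passes from $0$ to $1$ at $L=\log_2\log_2(n/B)+O(1)$ (Theorem 2). Thus, under independent lotteries, lists barely longer than $\log_2\log_2 n$ allow a single seat to improve almost every assignment.

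*An exponential separation between tie-breaking rules.* Under a common lottery, one seat benefits $O(L^5\log^2n)$ students in expectation, even if it is placed optimally after the draw (Theorem 3). For $B$ seats, our bound is multiplied by $B$ if they are placed before the draw and by $B^3$ otherwise. We do not claim that these bounds are tight.

*Planning before the lottery.* Bobbio et al. (2021) tested choosing capacities from the previous year's data. We prove a guarantee for this policy when schools use independent lotteries and the two years are independent draws from one population model (Theorem 4). For fixed $L$, the expected loss in average rank vanishes as the number of students per school grows, uniformly in the budget and the number of schools.

### 1.2. Organization

Section 2 reviews the literature and Section 3 presents the model. Sections 4 and 5 treat independent and common lotteries. Section 6 gives the application to planning, and Section 7 concludes. All proofs are in the Appendix.

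## 2. Related Work

Our results connect three streams of literature.

*Capacity expansion.* The problem of Bobbio et al. (2021) is NP-hard and hard to approximate (Bobbio et al. 2022). Chen and Csáji (2023), Gokhale et al. (2024) and Afacan et al. (2024) studied other objectives for given priorities. Bazotte et al. (2025) developed methods for planning under uncertain preferences. We are not aware of any earlier bound in this literature on the number of beneficiaries under random priorities.

*Rejection chains and competition.* Immorlica and Mahdian (2005), Kojima and Pathak (2009) and Ashlagi et al. (2014) controlled rejection chains when lists are random, using the fact that a chain soon finds an empty seat. Gale et al. (2024) pointed out that this reasoning need not apply to correlated lists. Schwartz and Song (2021) bounded the effect of changing one student in terms of the number of schools and the extent to which their rankings disagree.

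The closest works are Ashlagi et al. (2017) and Kanoria et al. (2020). The former showed that a single agent can transform a one-to-one market with uniformly random complete preferences. The latter showed that, with uniformly random lists, this effect on average ranks appears at list length of order $\log^2n$. Our upper bounds hold for every preference profile and need no empty seats. Our lower bounds show that a market-wide effect can already occur at length $\log_2\log_2n$. They use large schools and non-uniform lists, so they are consistent with the results of Kanoria et al.

*Tie-breaking.* Ashlagi et al. (2019), Ashlagi and Nikzad (2020) and Arnosti (2023) compared the rank distributions produced by common and independent lotteries. Feigenbaum et al. (2020) studied reassignment after seats are vacated. Vijaykumar (2021) proved concentration of cutoffs under a common lottery with arbitrary preferences. We compare the two rules by their worst-case sensitivity to capacities.

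We also borrow several techniques. These are revealing random priorities one application at a time (Knuth et al. 1990), describing matchings by cutoffs (Azevedo and Leshno 2016), and the inductive counting method of Rosenfeld (2020). We use chaining, symmetrization and switching, which are standard in probability.

## 3. Model

### 3.1. Capacity Expansion under Lotteries

A *market* consists of a set $\mathcal S$ of $n$ students, a set $\mathcal C$ of $m$ schools, capacities $\mathbf q\in\mathbb Z_+^{\mathcal C}$, and a strict preference list $\succ_s$ of at most $L$ schools for each student $s$. A student prefers being unassigned, written $\emptyset$, to any school she does not list.

School $c$ prefers students with higher scores $u_{s,c}$, which are uniform on $[0,1]$. Under *multiple tie-breaking* (MTB), all scores are independent. Under *single tie-breaking* (STB), each student has one independent score that every school uses. We ignore ties, which have probability zero.

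For $\mathbf t\in\mathbb Z_+^{\mathcal C}$, let $|\mathbf t|=\sum_ct_c$, and let $\mu_{\mathbf t}$ be the student-optimal stable matching for capacities $\mathbf q+\mathbf t$. It is computed by student-proposing Deferred Acceptance (DA; Gale and Shapley 1962), with applications made one at a time in any order (McVitie and Wilson 1971). The *cutoff* of a school is the highest score it has rejected, or $0$ if it has rejected nobody.

**Definition 1 (Beneficiaries).** Let
$$N(\mathbf t)=\big|\{s:\mu_{\mathbf t}(s)\succ_s\mu_{\mathbf 0}(s)\}\big|,\qquad N^\star(B)=\max_{|\mathbf t|\le B}N(\mathbf t).$$

Thus $N(\mathbf t)$ counts the students who enter or improve, in the terminology of Bobbio et al. (2021). The maximum in $N^\star(B)$ is taken after the lottery is drawn.

**Example 1.** Let student $s_i$ list $c_i$ and then $c_{i+1}$, for $i=1,\dots,n$. School $c_1$ has no seats and every other school has one. If all schools rank $s_1\succ s_2\succ\cdots\succ s_n$, then every student gets her second choice. One extra seat at $c_1$ gives every student her first choice. $\square$

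We write $\gamma=2^{1-L}$. The letter $C$ denotes a positive absolute constant, which may change from line to line.

### 3.2. From Extra Seats to Deleted Students

A matching respects capacities and assigns students only to schools they list. It is *envy-free* if no student prefers, to her own assignment, a school that holds someone it ranks below her. The following fact is known (see Wu and Roth 2018).

**Lemma 1.** *Every student weakly prefers the student-optimal stable matching to any envy-free matching.*

In particular, extra seats hurt no student. For $T\subseteq\mathcal S$, let $\mu^{-T}$ be the student-optimal stable matching with capacities $\mathbf q$ and students $\mathcal S\setminus T$.

**Lemma 2.** *For every lottery outcome and every $\mathbf t$, there is a set $T$ with $|T|\le|\mathbf t|$ such that $\mu^{-T}(s)\succeq_s\mu_{\mathbf t}(s)$ for all $s\notin T$.*

## 4. Multiple Tie-breaking

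Our main result determines the worst case for all values of the parameters.

**Theorem 1.** *Let $L\ge2$ and $1\le B\le n$, and assume MTB.*

*(i) In every market, $\mathbb E\,N^\star(B)\le C\,n(B/n)^{\gamma}$.*

*(ii) There is a market with at most $L$ schools, and a fixed $\mathbf t$ with $|\mathbf t|=B$, such that $\mathbb E\,N(\mathbf t)\ge C^{-1}n(B/n)^{\gamma}$.*

**Theorem 2.** *Assume MTB, and let $n$, $B\ge1$ and $L\ge2$ vary so that $n/B\to\infty$.*

*(i) If $L-\log_2\log_2(n/B)\to-\infty$, then $\mathbb E\,N^\star(B)=o(n)$, uniformly over all markets.*

*(ii) If $L-\log_2\log_2(n/B)\to+\infty$, then there are markets and fixed vectors $\mathbf t$ with $|\mathbf t|=B$ such that $\mathbb E\,N(\mathbf t)=(1-o(1))n$.*

### 4.1. Upper Bound

By Lemma 2, it suffices to delete at most $B$ students and count who is hurt when they return. The exponent comes from a squaring effect. Suppose that $R$ students are each rejected $j$ times. Their next applications compete with one another, which causes at least about $R^2/n$ of them to be rejected again. Since at most $B$ students can exhaust their lists, $R$ must be small when $j=1$.

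A union bound over the deleted sets would cost a logarithmic factor. To avoid it, we move the rejection chains in stages, pausing them at a set $M$ of *marked* students.

**Algorithm 1 (Reinsertion).** *Input:* sets $T,M\subseteq\mathcal S$ with $|T|\le B$.

*Stage 1.* Run DA on $\mathcal S\setminus T$ with capacities $\mathbf q$, ignoring the marks.

*Stage 2.* Introduce the students of $T$ one at a time, in a fixed order. Each of them starts a *chain* as its active student. If the active student has exhausted her list, she stays unassigned and the chain ends. Otherwise she applies to her next school $c$, and the first applicable rule is used.

1. If her score is below the current cutoff of $c$, she is rejected and remains active.
2. If $c$ has a vacancy, she is held and the chain ends.
3. If $c$ holds a marked student, the first such student in a fixed order is *withdrawn* from the market. The applicant takes that seat and the chain ends.
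4. Otherwise, $c$ rejects the lowest-scoring among the applicant and the students it holds. The rejected student becomes active.

*Output:* the set $T'\subseteq M$ of withdrawn students. Note that $|T'|\le B$.

Call a Stage 2 application *displacing* if it causes another student to be rejected. Let $H$ be the set of students who are held by some school just before a displacing application to that school. Let $R_j$ be the number of students who are rejected at least $j$ times in Stage 2.

**Lemma 3.** *If $s\notin T\cup T'$ is not rejected in Stage 2, then $\mu^{-T'}(s)\succeq_s\mu^{-T}(s)$.*

The next lemma captures the squaring effect. The size of $H$ takes the place of the size of the market.

**Lemma 4.** *Fix $T$, $M$ and $x\ge0$, and let $z=B+x+\ln L$. Under MTB, with probability at least $1-e^{-x}$,*
$$R_1\le25\,(|H|+2z)^{1-\gamma}(2z)^\gamma .$$

Random marks keep $H$ small.

**Lemma 5.** *Fix $T$, the lottery outcome and $x\ge0$. If each student is marked independently with probability $\eta>0$, then $|H|\le2(B+x)/\eta$ with probability at least $1-e^{-x}$.*

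We prove Theorem 1(i) by running Algorithm 1 repeatedly and halving the density of the marks each time. When the marks are dense, there are many possible inputs $T$, but $H$ is small. When they are sparse, $H$ may be large, but there are few inputs.

### 4.2. Lower Bound

We use markets in which rejection rates are squared at every step down the list.

**Definition 2 (Cascade market).** Let $K,\ell\ge1$ be integers and let $\varepsilon\in(0,1/2]$, with $\varepsilon n\ge2^\ell$ and $\lfloor(1-\varepsilon)n/K\rfloor\ge B$. There are *front* schools $a_1,\dots,a_K$ and *back* schools $c_1,\dots,c_\ell$. Each student has a *home* school. She lists it first, followed by all the other schools in the order $a_1,\dots,a_K,c_1,\dots,c_\ell$.

School $c_j$ is home to $n_j=\lfloor\varepsilon n2^{-j}\rfloor$ students. The other students are split as evenly as possible among the front schools. Each capacity equals the number of home students, except that $a_1$ has $B$ seats fewer.

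Adding $B$ seats to $a_1$ gives everyone her first choice. Without these seats, at least $B$ students must be rejected by every school. The back schools make this so unlikely that it requires high cutoffs at the front.

**Lemma 6.** *In a cascade market, let $\beta=(B/n)^{2^{-\ell}}$, and fix $\varphi_1,\dots,\varphi_K\in[0,1]$ with $\prod_i\varphi_i\le\varepsilon\beta/32$. Under MTB, the probability that every $a_i$ has cutoff at most $\varphi_i$ in $\mu_{\mathbf 0}$ is at most*
$$2^{-\ell-5}+\frac{2^{\ell+6}}{\varepsilon\sqrt{nB}} .$$

## 5. Single Tie-breaking

With a common lottery, the polynomial growth in Theorem 1 disappears. Let $\mathbf 1_c$ denote one extra seat at school $c$.

**Theorem 3.** *Assume STB and $n\ge2$. In every market, for every school $c$ and every $x\ge0$,*
$$\mathbb P\big(N(\mathbf 1_c)>CL^5(x+\ln n)^2\big)\le2e^{-x}.$$
*Consequently, $\mathbb E\,N(\mathbf t)\le CL^5|\mathbf t|\ln^2n$ for every fixed $\mathbf t$, and $\mathbb E\,N^\star(B)\le CL^5B^3\ln^2n$.*

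Under STB, DA is equivalent to letting the students choose in a uniformly random order $\pi$. The next example shows that $\mathbb E\,N^\star(1)$ can be of order $\log n$ even for $L=2$.

**Example 2.** Let $k=\lfloor\frac13\log_2n\rfloor$. A block has schools $c_1,\dots,c_k$. School $c_i$ is the first choice of $2^i$ students, whose second choice is $c_{i+1}$ if $i<k$. It has $2^i$ seats, except that $c_1$ has one. The last members of the $k$ groups arrive in order of increasing $i$ with probability $\prod_i2^i/(2^{i+1}-2)\ge2^{-k}$. In that case, one seat at $c_1$ benefits all $k$ of them. There is room for $\lfloor n^{2/3}/2\rfloor$ disjoint blocks, so this happens in some block with probability tending to one. $\square$

To prove Theorem 3, we follow the process with capacities $\mathbf q+\mathbf 1_c$. Let $\tau_d$ be the position at which the last seat of school $d$ is taken. Set $\tau_d=0$ if $d$ has no seats, and $\tau_d=\infty$ if it never fills. When $0<\tau_d<\infty$, we say that $s$ *reaches* $d$ if she lists $d$ and every school $d'\succ_sd$ has $\tau_{d'}<\tau_d$. In words, she would choose $d$ at position $\tau_d$. We then let $\operatorname{next}(s,d)$ be her best listed school $d'$ with $\tau_{d'}>\tau_d$, or $\emptyset$ if there is none.

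Compare this process with the one for capacities $\mathbf q$. At every position, their remaining capacities differ by at most one seat, which is initially at $c$. If this seat is at $d$, the choices agree until some student $s$ takes the last seat of $d$ in the expanded market. Without the expansion she takes $\operatorname{next}(s,d)$, so the difference moves to that school or disappears. Hence the beneficiaries form a sequence of *steps* $(s_1,d_1),(s_2,d_2),\dots$ with
$$d_1=c,\qquad s_i=\pi(\tau_{d_i}),\qquad d_{i+1}=\operatorname{next}(s_i,d_i).$$

Split the positions into $J=\lfloor\log_2n\rfloor+1$ *windows*. For $0\le j<J$, window $j$ contains the positions $p$ with $2^j\le n+1-p<2^{j+1}$. Let $U_j$ be the set of the $2^j-1$ students who come after this window, and let $\kappa=40L^3$. A step $(s,d)$ in window $j$ is *heavy* if at least $\kappa$ students of $U_j$ reach $d$. Otherwise it is *light*.

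**Lemma 7.** *For $x\ge0$, with probability at least $1-e^{-x}$ there are at most $2\kappa J+3x$ light steps.*

**Lemma 8.** *For $k\ge1$, a given window contains $k$ consecutive heavy steps with probability at most $2Ln\,e^{-k/(8L^2)}$.*

The idea behind Lemma 8 is that the student in a heavy step could be exchanged with many later students. These exchanges compare the chain with a random walk along the preference lists, and short lists force that walk to stop quickly.

## 6. Application to Planning before the Lottery

Let $r_{s,c}$ be the position of $c$ in the list of $s$, and let $r_{s,\emptyset}$ be the length of her list plus one. The objective of Bobbio et al. (2021), with their low penalty for unassigned students, is $f(\mathbf t)=\sum_sr_{s,\mu_{\mathbf t}(s)}$. Clearly,
$$N(\mathbf t)\le f(\mathbf 0)-f(\mathbf t)\le L\,N(\mathbf t).\tag{1}$$
Thus, for fixed $L$, Theorem 1 also gives the order of the worst-case expected gain in this objective.

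Now suppose that the students draw their lists independently, each from her own arbitrary distribution over lists of length at most $L$. Fixed lists are a special case. Scores follow MTB and are independent of the lists. The planner observes one draw of lists and scores, with objective $f$. The assignment is then made on a second, independent draw, with objective $f'$.

**Theorem 4.** *Let $L\ge2$, let $B$ be any budget, and let $\hat{\mathbf t}$ minimize $f$ subject to $|\mathbf t|\le B$. Then*
$$\frac1n\,\mathbb E\Big[f'(\hat{\mathbf t})-\min_{|\mathbf t|\le B}f'(\mathbf t)\Big]\le CL\left(\frac mn\ln\Big(4+\frac{8Ln}{m}\Big)\right)^{2^{-L}}.$$

The proof reuses the old cutoffs on the new draw, which requires a small number of additional seats. The location of these seats depends on the new lottery. We therefore need the full strength of Theorem 1(i) to remove them.

## 7. Conclusions

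With short lists, both tie-breaking rules limit the reach of an extra seat, but to very different degrees. For fixed $L\ge2$, the worst case is of order $n^{1-2^{1-L}}$ under independent lotteries and polylogarithmic under a common lottery.

Two questions remain open. Under STB with fixed $L\ge 2$, we place the worst case of $\mathbb E\,N^\star(1)$ only between $\log n$ and $\log^2n$, and we do not know whether the factor $B^3$ can be replaced by $B$. Under MTB, our extremal markets have very large schools, so it would be useful to know the tight bound when school sizes are limited.

## Appendix A. Appendix to Section 3

### A.1. Proof of Lemma 1

Let $\nu$ be envy-free. Suppose that, during DA, some student $s$ is rejected by $c=\nu(s)$, and consider the first such rejection. School $c$ then holds $q_c$ students whom it ranks above $s$. Since $s\in\nu(c)$, one of them, say $s'$, is not in $\nu(c)$. She has not been rejected by $\nu(s')$, so $c\succ_{s'}\nu(s')$. This contradicts envy-freeness. $\square$

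### A.2. Proof of Lemma 2

Delete any $(|\mu_{\mathbf t}(c)|-q_c)^+$ students from each school $c$, and let $T$ be the set of deleted students. What remains of $\mu_{\mathbf t}$ is envy-free and respects $\mathbf q$. Apply Lemma 1. $\square$

## Appendix B. Appendix to Section 4

### B.1. Proof of Lemma 3

Algorithm 1 maintains three invariants:

- a full school stays full;
- only full schools reject;
- every student held by a school has a higher score there than every student it has rejected.

At termination, each student outside $T'$ has been rejected by every school she prefers to her assignment. The final matching is therefore envy-free on $\mathcal S\setminus T'$. A student $s$ as in the statement is still assigned to $\mu^{-T}(s)$, so Lemma 1 gives the result. $\square$

### B.2. Proof of Lemma 4

We reveal only the relative order of the applicants that each school has received so far. This information determines the course of the algorithm. No student applies to the same school twice, so the scores of successive applicants are independent uniform variables, both within and across schools. Hence, given the history, a new applicant is equally likely to take each position relative to the earlier applicants to that school.

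Suppose that $c$ has had $a$ applicants and has rejected $b$ of them. If the new applicant falls in one of the lowest $b+1$ positions, then she is below every held student, by the third invariant in B.1. Thus
$$\mathbb P(\text{the application is not displacing}\mid\text{history})\ge\frac{b+1}{a+1}.\tag{2}$$

Fix $1\le j<L$. A Stage 2 application has *class* $j$ if the applicant has been rejected exactly $j$ times so far in Stage 2. Let $F_j$ and $G_j$ count the displacing and the non-displacing applications of class $j$. After her $j$th rejection, a student displaces someone, is rejected again at once, or ends a chain. There are at most $B$ chains, so
$$R_j\le F_j+R_{j+1}+B,\qquad G_j\le R_{j+1}+B.\tag{3}$$

Let $P_j$ be the sum of the conditional probabilities in (2) over all applications of class $j$. A Bernoulli variable $\xi$ with mean $p$ satisfies $\mathbb E e^{-\xi}\le e^{-p/2}$. Successive conditioning gives $\mathbb E\,e^{P_j/2-G_j}\le1$. By Markov's inequality and a union bound, with probability at least $1-e^{-x}$,
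$$P_j\le2(G_j+x+\ln L)\le2(R_{j+1}+z)\qquad\text{for all }1\le j<L.\tag{4}$$

We next bound $P_j$ from below. Let $f_c$ count the displacing applications of class $j$ at $c$, and let $w_c$ count all the withdrawals from $c$. Just before the $k$th of these applications, we have $b\ge k-1$ and $a\le q_c+w_c+b$. The right-hand side of (2) is then at least $k/(q_c+w_c+k)$. Summing over the schools with $f_c>0$ and using Cauchy–Schwarz, we obtain, whenever $F_j>0$,
$$P_j\ge\sum_c\frac{f_c^2}{2(q_c+w_c+f_c)}\ge\frac{F_j^2}{2\big(\sum_cq_c+B+F_j\big)}.\tag{5}$$

Every student who is active in Stage 2 belongs to $H\cup T$. Hence all the $F_j$ and $R_j$ are at most $|H|+B$. Each school with $f_c>0$ is full at termination. Each of its final students either was held there just before a displacing application or applied in Stage 2, so she belongs to $H\cup T$. Therefore the sum $\sum_cq_c$ in (5) is also at most $|H|+B$.

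Put $h=|H|+2z$ and $Y_j=R_j+z$. Then $Y_j\le h$, and the last denominator in (5) is at most $4h$. Inequalities (4) and (5) give $F_j^2\le8hY_{j+1}$. By (3),
$$Y_j\le F_j+2Y_{j+1}\le(\sqrt8+2)\sqrt{hY_{j+1}}\le5\sqrt{hY_{j+1}} .$$
Equivalently, $Y_j/(25h)\le(Y_{j+1}/(25h))^{1/2}$. A student who is rejected $L$ times ends a chain, so $Y_L\le B+z\le2z$. Iterating $L-1$ times gives $R_1\le(25h)^{1-\gamma}(2z)^\gamma$. $\square$

### B.3. Proof of Lemma 5

Whenever rule 3 is tested, inspect the held students in order until a marked one is found. The marks seen on first inspections are independent Bernoulli$(\eta)$ variables. Every marked student found ends a chain, so at most $B$ are found. Every member of $H$ is inspected. Hence, for every integer $k\ge1$,
$$\mathbb P(|H|\ge k)\le\mathbb P(\mathrm{Bin}(k,\eta)\le B)\le e^{B-\eta k/2}.$$
Take $k=\lceil2(B+x)/\eta\rceil$. $\square$

### B.4. Proof of Theorems 1(i) and 2(i)

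Let $\rho=n/B$ and $I=\lceil\log_2\rho\rceil$. If $L>I+1$, then $\rho^{-\gamma}\ge\rho^{-1/\rho}\ge1/2$ and the bound is trivial. We therefore assume $L\le I+1$, which implies $I\ge1$.

Let $M_0=\emptyset$. For $1\le i\le I$, let $M_i$ contain each student with probability $\eta_i=\min\{1,2^i/\rho\}$. All these choices are independent of each other and of the lottery. Note that $M_I=\mathcal S$.

Fix $y\ge0$, and put $x_i=3iB+y$ and $z_i=B+x_i+\ln L$. Call a set $T$ with $|T|\le B$ *good at level* $i$ if Algorithm 1, on input $(T,M_{i-1})$, satisfies
$$|H|\le4(B+x_i)2^{-i}\rho,\qquad R_1\le25(|H|+2z_i)^{1-\gamma}(2z_i)^\gamma.\tag{6}$$
For $i=1$, the first inequality follows from $|H|\le n$. By Lemmas 4 and 5, a fixed $T$ fails to be good with probability at most $2e^{-x_i}$. This event is independent of $M_i$.

The expected number of subsets of $M_i$ with at most $B$ elements is at most
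$$\sum_{k\le B}\frac{(2^iB)^k}{k!}\le2^{iB}e^B\le e^{2iB}.$$
Consequently, except with probability $\sum_{i\ge1}2e^{-iB-y}\le2e^{-y}$, every such subset of $M_i$ is good at level $i$, for every $i$. We work on this event.

Take any $\mathbf t$ with $|\mathbf t|\le B$, and let $T_I$ be the set given by Lemma 2. For $i=I,\dots,1$, let $T_{i-1}\subseteq M_{i-1}$ be the output of Algorithm 1 on $(T_i,M_{i-1})$, and let $R_1^{(i)}$ be the value of $R_1$ in that run. Then $T_0=\emptyset$. If a student $s$ belongs to no $T_i$ and is rejected in Stage 2 of none of these runs, Lemma 3 gives
$$\mu_{\mathbf 0}(s)=\mu^{-T_0}(s)\succeq_s\cdots\succeq_s\mu^{-T_I}(s)\succeq_s\mu_{\mathbf t}(s).$$
Therefore $N(\mathbf t)\le\sum_{i=1}^I(B+R_1^{(i)})$.

We have $B+x_i\le4iB(1+y)$ and $z_i\le4iLB(1+y)$. Since $L^\gamma\le2$ and $1-\gamma\ge1/2$, the inequalities (6) yield
$$R_1^{(i)}\le25\big(|H|^{1-\gamma}(2z_i)^\gamma+2z_i\big)\le C(1+y)\big(i2^{-i/2}\,n\rho^{-\gamma}+iLB\big).$$
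The series $\sum_ii2^{-i/2}$ converges. Moreover,
$$\sum_{i\le I}iLB\le(I+1)^3B\le CB\sqrt\rho\le Cn\rho^{-\gamma}.$$
It follows that $\mathbb P\big(N^\star(B)>C(1+y)n\rho^{-\gamma}\big)\le2e^{-y}$. Integrating over $y$ proves Theorem 1(i).

Finally, if $L-\log_2\log_2\rho\to-\infty$, then $\gamma\log_2\rho\to\infty$ and so $\rho^{-\gamma}\to0$. This proves Theorem 2(i). $\square$

### B.5. Proof of Lemma 6

For $0\le j\le\ell$, put $\alpha_j=\varepsilon n2^{-j-5}\beta^{2^j}$. For $j\ge1$, put $\theta_j=\alpha_j/\alpha_{j-1}=\frac12\beta^{2^{j-1}}$. Since $n_j\ge\varepsilon n2^{-j-1}$, we have $\theta_jn_j\ge4\alpha_{j-1}$.

Let $A_j$ be the set of students $s$ with $u_{s,a_i}\le\varphi_i$ for all $i\le K$ and $u_{s,c_i}\le\theta_i$ for all $i\le j$. Its size is binomial, with mean at most $\alpha_j$. Let $D_j$ count the home students of $c_j$ whose score at $c_j$ is at most $\theta_j$. It is binomial, with mean at least $4\alpha_{j-1}$. Consider the event that
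$$|A_{j-1}|\le2\alpha_{j-1}\le D_j\quad\text{for }1\le j\le\ell,\qquad\text{and}\qquad|A_\ell|<B.\tag{7}$$
By the inequalities of Chebyshev and Markov, it fails with probability at most
$$\sum_{j=1}^{\ell}\frac2{\alpha_{j-1}}+\frac{\alpha_\ell}B\le\frac4{\alpha_{\ell-1}}+2^{-\ell-5}=\frac{2^{\ell+6}}{\varepsilon\sqrt{nB}}+2^{-\ell-5}.$$

Suppose that (7) holds and that every $a_i$ has cutoff at most $\varphi_i$. We derive a contradiction. Let $X_j$ be the set of students who are rejected by all the front schools and by $c_1,\dots,c_j$. We show by induction that $X_j\subseteq A_j$. The case $j=0$ is immediate.

Apart from its home students, $c_j$ receives applications only from $X_{j-1}$. Its capacity is $n_j$, so it rejects at most $|X_{j-1}|\le D_j$ students. These are its lowest-scoring applicants, and at least $D_j$ of its applicants have scores at most $\theta_j$. Hence every rejected student has score at most $\theta_j$, which gives $X_j\subseteq A_j$.

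Thus $|X_\ell|<B$. But lists are complete and there are only $n-B$ seats, so $|X_\ell|\ge B$. $\square$

### B.6. Proof of Theorems 1(ii) and 2(ii)

Let $\rho=n/B$. In a cascade market, we take $\mathbf t=B\mathbf 1_{a_1}$. Then $N(\mathbf t)$ is the number of students who are rejected by their home school in $\mu_{\mathbf 0}$.

*Theorem 1(ii).* If $\rho$ is below a sufficiently large absolute constant, take a single school with no seats, listed by everyone. Then $B$ seats benefit $B=n/\rho$ students, which suffices.

Otherwise, take the cascade market with $K=1$, $\varepsilon=1/2$ and $\ell=\min\{L-1,\lceil\log_2\log_2\rho\rceil\}$. Then $2^\ell\le2\log_2\rho$, so the conditions of Definition 2 hold. We also have $\beta\ge\rho^{-\gamma}/2$ and $\beta n\ge\sqrt{nB}\ge\sqrt\rho$.

By Lemma 6, the cutoff of $a_1$ exceeds $\beta/64$ with probability at least $3/4$. The number of its home students with score at most $\beta/64$ is binomial, with mean at least $\beta n/128$. By Chebyshev's inequality, this number is at least $\beta n/256$ with probability at least $3/4$. When both events occur, all of these students benefit. Hence $\mathbb E\,N(\mathbf t)\ge\beta n/512$.

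*Theorem 2(ii).* Fix $\varepsilon\in(0,1/2]$ and an integer $k$ with $(1-\varepsilon)^k\le\varepsilon/64$. Take $K=\lceil k/\varepsilon\rceil$ and $\ell=\lceil\log_2\log_2\rho\rceil$, so that $\beta\ge1/2$. Eventually $K+\ell\le L$ and the conditions of Definition 2 hold. The probability bound in Lemma 6 tends to zero.

For each set of $k$ front schools, apply Lemma 6 with $\varphi_i=1-\varepsilon$ on this set and $\varphi_i=1$ elsewhere. The number of such sets is fixed. Thus, with probability $1-o(1)$, at least $K-k\ge(1-\varepsilon)K$ front schools have cutoffs above $1-\varepsilon$.

By the law of large numbers, with probability $1-o(1)$ each front school has at least $(1-\varepsilon)^2n/K-o(n)$ home students whose score there is at most $1-\varepsilon$. Hence $\mathbb E\,N(\mathbf t)\ge(1-\varepsilon)^3n-o(n)$. Letting $\varepsilon$ tend to zero sufficiently slowly completes the proof. $\square$

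## Appendix C. Appendix to Section 5

### C.1. Proof of Lemma 7

For a position $p$, let $D_p$ be the set of remaining students who would be beneficiaries if placed at $p$. This set is determined by $\pi(1),\dots,\pi(p-1)$. If $p$ lies in window $j$, a light step occurs at $p$ exactly when $\pi(p)\in D_p$ and $|D_p\cap U_j|<\kappa$.

Fix positions $p_1<\dots<p_l$ in window $j$, and let $A_i=U_j\cup\{\pi(p_i),\dots,\pi(p_l)\}$. A light step at $p_i$ implies the event
$$E_i=\big\{\pi(p_i)\in D_{p_i},\ \ |D_{p_i}\cap A_i|\le\kappa+l-i\big\}.$$
Condition on the students in the first $p_i-1$ positions and on the unordered set $A_i$. This determines $E_1,\dots,E_{i-1}$. It also leaves $\pi(p_i)$ uniform on $A_i$, which has at least $2^j$ elements. Hence $E_i$ has conditional probability at most $(\kappa+l-i)2^{-j}$.

Let $X_j$ count the light steps in window $j$. There are at most $2^{jl}/l!$ choices of positions. Conditionally on all the positions before the window, we therefore have $\mathbb E\binom{X_j}{l}\le\binom{\kappa+l-1}{l}$, and so
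$$\mathbb E\,(3/2)^{X_j}=\sum_{l\ge0}2^{-l}\,\mathbb E\binom{X_j}l\le2^\kappa.$$
Each $X_j$ is determined by the positions up to the end of its window. Successive conditioning gives $\mathbb E\,(3/2)^{\sum_jX_j}\le2^{\kappa J}$. Since $(3/2)^2>2$ and $(3/2)^3>e$, Markov's inequality proves the lemma. $\square$

### C.2. Two Auxiliary Results

**Lemma 9.** *Let $W_1,\dots,W_k$ be sets of size at least $\kappa$, and suppose that each element lies in at most $L$ of them. Then they have at least $(1-2L/\kappa)^k\prod_i|W_i|$ systems of distinct representatives.*

*Proof.* Let $D(A)$ count the systems for an index set $A$, with $D(\emptyset)=1$. We show by induction on $|A|$ that
$$D(A)\ge(1-2L/\kappa)\,|W_i|\,D(A\setminus\{i\})\qquad\text{for all }i\in A.$$
Extend a system for $A\setminus\{i\}$ by an element $s\in W_i$. This fails only if $s$ already represents some index $i'$. For each $s$, there are at most $L$ choices of $i'$. For each of them, there are at most $D(A\setminus\{i,i'\})$ choices of the other representatives. By induction, and since $2L/\kappa\le1/2$, this number is at most $2D(A\setminus\{i\})/\kappa$. Subtracting the failed extensions proves the inequality. $\square$

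Fix a window $j$ and an order $\pi$. Let $V$ be the set of pairs $(s,d)$ such that $s\in U_j$, the position $\tau_d$ lies in window $j$, and $s$ reaches $d$. Let $w_d(\pi)$ count the pairs in $V$ with school $d$. A *walk* of length $k$ is a sequence $(s_1,d_1),\dots,(s_k,d_k)$ in $V$ with $d_{i+1}=\operatorname{next}(s_i,d_i)$ for $i<k$. Its *weight* is $\prod_i1/w_{d_i}(\pi)$.

**Lemma 10.** *For every order, the total weight of the walks of length $k$ is at most $2Ln\,e^{-k/(4L^2)}$.*

*Proof.* We define two operators on $\mathbb R^V$ with the Euclidean norm. The operator $P$ averages a function over the pairs with the same school, and so is an orthogonal projection. The operator $Q$ is given by $(Qg)(s,d)=g(s,\operatorname{next}(s,d))$, where the value is $0$ if this pair is not in $V$.

Among the schools that $s$ reaches, $\tau$ increases strictly down her list, and $\operatorname{next}$ moves from each of them to the following one. Hence $Q$ is induced by a partial injection, and $\|Q\|\le1$. Since lists have length at most $L$, we also have $Q^L=0$.

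Given $g_0$, let $g_i=PQg_{i-1}$ and $e_i=Qg_{i-1}-g_i$. By orthogonality, $\|e_i\|^2\le\|g_{i-1}\|^2-\|g_i\|^2$. Since $Q^L=0$, we have $g_L=-\sum_{i=1}^LQ^{L-i}e_i$. Therefore
$$\|g_L\|^2\le L\sum_{i=1}^L\|e_i\|^2\le L\big(\|g_0\|^2-\|g_L\|^2\big).$$
It follows that $\|(PQ)^L\|\le(1+1/L)^{-1/2}\le e^{-1/(4L)}$.

Let $\mathbf 1$ be the constant function on $V$. Dropping the factor $1/w_{d_1}\le1$ and using $P\mathbf 1=\mathbf 1$, we see that the total weight is at most
$$\langle\mathbf 1,(QP)^{k-1}\mathbf 1\rangle=\langle\mathbf 1,(PQ)^{k-1}\mathbf 1\rangle\le|V|\,e^{-\lfloor(k-1)/L\rfloor/(4L)}.$$
Finally, $|V|\le Ln$ and $\lfloor(k-1)/L\rfloor\ge k/L-1$. $\square$

### C.3. Proof of Lemma 8

Let $\Omega$ be the set of orders that have $k$ consecutive heavy steps in window $j$. For $\pi\in\Omega$, write the first such sequence as $(s_1,d_1),\dots,(s_k,d_k)$. The schools $d_i$ are distinct. Let $W_i$ be the set of students in $U_j$ who reach $d_i$. These sets satisfy the hypotheses of Lemma 9.

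Choose distinct students $s_i'\in W_i$, and let $\pi'$ be the order obtained by exchanging $s_i$ with $s_i'$ for every $i$. Since $s_i'$ reaches $d_i$, induction over the positions shows that, in the expanded market, the same school is chosen under $\pi$ and $\pi'$ at every position up to the end of the window. So the same schools fill at the same positions in this range, and the same students reach them.

The students $s_i$ now come after the window. Hence $(s_1,d_1),\dots,(s_k,d_k)$ is a walk for $\pi'$. The order $\pi'$ and this walk together determine $s_i'=\pi'(\tau_{d_i})$, and therefore $\pi$. Thus different choices of $\pi$ and of the representatives give different pairs consisting of an order and a walk.

Let $b_i$ count the students among $s_1,\dots,s_k$ who reach $d_i$. Then $\sum_ib_i\le Lk$ and
$$w_{d_i}(\pi')\le|W_i|+b_i\le|W_i|\,e^{b_i/\kappa}.$$
By Lemma 9, the total weight of the walks obtained from a single $\pi\in\Omega$ is at least
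$$(1-2L/\kappa)^ke^{-Lk/\kappa}\ge e^{-5Lk/\kappa}=e^{-k/(8L^2)}.$$
Summing over $\pi\in\Omega$ and applying Lemma 10 to each $\pi'$ gives
$$|\Omega|\,e^{-k/(8L^2)}\le n!\cdot2Ln\,e^{-k/(4L^2)}.\qquad\square$$

### C.4. Proof of Theorem 3

We may assume $L\le n$, since otherwise the bounds are trivial. Let $k=\lceil8L^2(x+\ln(2LnJ))\rceil$. By Lemmas 7 and 8, with probability at least $1-2e^{-x}$, the number $X$ of light steps is at most $2\kappa J+3x$ and no window contains $k$ consecutive heavy steps.

The light steps and the window boundaries split the heavy steps into at most $X+J$ runs, each of length less than $k$. Hence
$$N(\mathbf 1_c)\le(X+J)k\le CL^5(x+\ln n)^2.$$

This bound applies to every fixed capacity vector. Adding the seats of a fixed $\mathbf t$ one at a time and taking expectations gives the second claim.

For the third claim, we may ignore the schools that nobody lists, which leaves at most $Ln$. There are then at most $(Ln+1)^B$ pairs $(\mathbf t,c)$ with $|\mathbf t|<B$. Apply the tail bound to each of them, with capacities $\mathbf q+\mathbf t$ and $x=B\ln(Ln+1)+y$. With probability at least $1-2e^{-y}$, we obtain $N^\star(B)\le B\cdot CL^5(B\ln n+y)^2$. Integrating over $y\ge0$ completes the proof. $\square$

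## Appendix D. Appendix to Section 6

### D.1. Proof of Theorem 4

Let $\Lambda=m\ln(4+8Ln/m)$ and $y=\lceil4\sqrt{n\Lambda}\rceil$. Bernoulli's inequality gives $e^\Lambda\ge n$. Any two objective values differ by at most $Ln$, so the result is trivial if $y>n$. We assume $y\le n$.

For $\mathbf p\in[0,1]^{\mathcal C}$, let $\nu_{\mathbf p}$ assign each student to her best listed school $c$ with $u_{s,c}>p_c$ in the first draw, or to $\emptyset$ if there is none. This assignment is envy-free, although it may exceed the capacities. Let $\mathbf D(\mathbf p)$ be its vector of enrollments and $R(\mathbf p)$ its total rank. Define $\nu'_{\mathbf p}$, $\mathbf D'$ and $R'$ in the same way for the second draw.

We claim that, with probability at least $1-1/n$,
$$\|\mathbf D(\mathbf p)-\mathbf D'(\mathbf p)\|_1\le y\quad\text{and}\quad|R(\mathbf p)-R'(\mathbf p)|\le Ly\qquad\text{for all }\mathbf p.\tag{8}$$

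Call a student's list and scores in one draw a *record*, and condition on the unordered pair of records of each student. Independent fair coins then decide which record belongs to which draw. If $v_c$ of the $2n$ records list $c$, then $p_c$ splits them in at most $v_c+1$ ways. Since $\sum_cv_c\le2Ln$, it suffices to consider $(1+2Ln/m)^m$ vectors $\mathbf p$.

For each of these vectors, (8) requires $2^m+2$ sums over the students to be at most $y$. There is one sum for each choice of signs in the $\ell_1$ norm, and there are two for $\pm(R-R')/L$. The terms of each sum are independent, symmetric and lie in $[-2,2]$. In total there are at most $e^\Lambda$ sums. By Hoeffding's inequality, (8) fails with probability at most $e^{\Lambda-y^2/(8n)}\le e^{-\Lambda}\le1/n$. This proves the claim.

Now let $\mathbf p$ be the cutoffs of $\mu_{\hat{\mathbf t}}$ in the first draw, so that $\nu_{\mathbf p}=\mu_{\hat{\mathbf t}}$. Put $\mathbf e=(\mathbf D'(\mathbf p)-\mathbf q-\hat{\mathbf t})^+$. When (8) holds, we have $|\mathbf e|\le y$. Moreover, $\nu'_{\mathbf p}$ respects the capacities $\mathbf q+\hat{\mathbf t}+\mathbf e$, so Lemma 1 gives
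$$f'(\hat{\mathbf t}+\mathbf e)\le R'(\mathbf p)\le f(\hat{\mathbf t})+Ly.$$

Let $Z$ be the value of $N^\star(y)$ in the second draw, with base capacities $\mathbf q+\hat{\mathbf t}$. By (1), on the same event, $f'(\hat{\mathbf t})\le f'(\hat{\mathbf t}+\mathbf e)+LZ$. Conditionally on the first draw and on the lists of the second, the scores of the second draw still follow MTB. Theorem 1(i) therefore gives $\mathbb EZ\le Cn(y/n)^\gamma$.

The event on which (8) fails contributes at most $L$ to the expected loss. Since $y\le5\sqrt{n\Lambda}$ and $y\le n$, we conclude that
$$\mathbb Ef'(\hat{\mathbf t})\le\mathbb Ef(\hat{\mathbf t})+Ly+CLn(y/n)^\gamma+L\le\mathbb Ef(\hat{\mathbf t})+CLn(\Lambda/n)^{\gamma/2}.$$
The two draws have the same distribution, so $\mathbb Ef(\hat{\mathbf t})=\mathbb E\min_{|\mathbf t|\le B}f'(\mathbf t)$. As $\gamma/2=2^{-L}$, the theorem follows. $\square$
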